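# When Variability Hurts: Sharp Limits under Age-Optimal Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simulations by Li, İnce, and Uysal show that a more variable delay can lower the optimal Age of Information (AoI) cost when updates may be preempted. This paper asks how much a more variable delay can *raise* that cost. We consider one generate-at-will source with i.i.d. positive service times, linear age cost, a sampling penalty $\kappa_s>0$, and a preemption penalty $\kappa_p>0$, and we optimize over all causal policies. If $\kappa_p\le\frac32\kappa_s$, a mean-preserving spread of the service time at most doubles the optimal cost, and the factor $2$ is best possible. As $\kappa_p/\kappa_s\to\infty$, the worst factor is asymptotic to $(\kappa_p/(4\pi\kappa_s))^{1/4}$, and delays with a Gaussian-type tail attain this rate. Finally, a constant delay $\mu$ is a worst delay of mean $\mu$ if and only if $\kappa_s-\kappa_p\ge\mu\sqrt{2\kappa_s}$. The main proof transfers Bellman inequalities from one channel to another and needs no knowledge of either optimal policy.

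## I. Introduction

### A. Motivation

A sender that cannot preempt has no protection against delay variability. At a fixed mean delay, its optimal AoI can be arbitrarily large [2], [3]. Li, İnce, and Uysal [1] found the opposite trend when sampling and preemption are optimized jointly. For two log-normal delays of equal mean, the computed cost fell from $1.99$ to $1.77$ as the variance grew.

This trend reflects two competing effects. Spreading a delay distribution creates fast updates, which a preemptive sender can select by restarting. It also makes completion less predictable, so a timeout may discard an update that was about to arrive.

We study the worst outcome of this competition. *If a channel becomes more variable at the same mean delay, and the sender re-optimizes, by what factor can its cost increase?* We call this factor the *price of variability*.

### B. Related Works

The model is that of [1]. Its extension [2] proves that the cost remains finite under infinite delay variance, and gives further numerical evidence that variability helps within the Pareto and log-normal families. Fixed timeouts are optimized in [6], [8], and are optimal for peak AoI [7]. These works optimize the policy for a given delay distribution.

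The closest comparison results concern a prescribed policy. With Poisson arrivals that always preempt, more variable service never increases the mean AoI [4, Cor. 31], and constant service is the worst case [4], [5, Thm. 5]. Our results show that both conclusions can fail for the optimally controlled system, and quantify the failure.

For a single restarted task, Luby, Sinclair, and Zuckerman [9] minimize the mean completion time. Eliazar and Reuveni [10] use dispersion indices to decide whether restarting helps a given distribution. We know of no earlier bound on the effect of an arbitrary mean-preserving spread on the optimal preemptive AoI cost.

We borrow three tools: Bellman inequalities as lower bounds [12], renewal evaluation of a fixed timeout [6], and equalizing random timeouts from the ski-rental problem [11].

### C. Contributions and Novelties of This Work

- **A comparison theorem with a sharp constant.** For all positive penalties, a spread channel is no worse than the original channel slowed by a factor of two, with explicitly increased penalties. Hence the price of variability is exactly $2$ when $\kappa_p\le\frac32\kappa_s$ (Theorem 1).
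- **A fourth-root law.** As $\kappa_p/\kappa_s\to\infty$, we determine the price of variability with its leading constant. We also find the asymptotically largest cost at a given mean delay as $\kappa_p\to\infty$ (Theorem 2).
- **An exact boundary for constant delay.** We characterize the penalties for which no random delay is worse than the constant delay of the same mean (Theorem 3).

## II. System Model and Problem Formulation

### A. Sampling and Preemption

A source sends updates through one server with instantaneous acknowledgments. Each *attempt* carries a fresh sample and requires an independent copy of a service time $Y\in(0,\infty)$. We do not assume a density or a finite variance.

The system starts idle with age $\Delta(0)=0$, and the age grows at unit rate between deliveries.

- **Idle phase.** The sender chooses a waiting time, then pays $\kappa_s>0$ and starts an attempt.
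- **Busy phase.** Each attempt has a timeout $\theta\in(0,\infty]$. If $Y\le\theta$, the update is delivered, the age drops to $Y$, and the server becomes idle. Otherwise the attempt *fails*: at service age $\theta$, the sender pays $\kappa_p>0$ and immediately starts another attempt.

Waits and timeouts may depend on the past and on independent randomization. Attempts may not accumulate in finite time. This is the wait-and-timeout description of the impulse controls in [1, App. B]. The optimal cost is

$$
\rho(Y;\kappa_s,\kappa_p)\triangleq\inf_\pi\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\!\left[\int_0^T\Delta(t)\,dt+\text{penalties paid in }[0,T]\right].
$$

We write $\rho(Y)$ when the penalties are $(\kappa_s,\kappa_p)$. The cost is nondecreasing in each penalty. A change of time unit gives

$$
\rho(cY;c^2\kappa_s,c^2\kappa_p)=c\,\rho(Y;\kappa_s,\kappa_p),\qquad c>0.\tag{1}
$$

For a timeout $\theta$, we use the notation

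$$
X=\min\{Y,\theta\},\quad A=\mathbb E[X],\quad p=\Pr\{Y\le\theta\},\quad q=1-p,\quad \kappa(\theta)=p\kappa_s+q\kappa_p .
$$

Also, $x_+=\max\{x,0\}$ and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$.

### B. Problem Formulation

**Definition 1** (Mean-Preserving Spread [13]). A service time $Y'$ is a *spread* of $Y$ if they have the same finite mean and

$$
\mathbb E(x-Y)_+\le\mathbb E(x-Y')_+\qquad\text{for all }x.\tag{2}
$$

Equivalently, $Y'$ dominates $Y$ in convex order.

**Problem 1** (Price of Variability). With $r=\kappa_p/\kappa_s$, determine

$$
\Gamma(r)\triangleq\sup\left\{\frac{\rho(Y')}{\rho(Y)}:\ Y'\text{ is a spread of }Y\right\}.
$$

By (1), this supremum depends on the penalties only through $r$.

## III. Average Cost Optimality Inequalities

### A. Lower-Bound Certificates

We use an inequality form of the integral optimality equations of [1].

**Definition 2** (Certificate). Let $h:[0,\infty)\to\mathbb R$ be continuous with at most linear growth, and put

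$$
\phi(y)=h(y)+\frac{y^2}{2}-\gamma y .
$$

We call $h$ a *certificate at level* $\gamma$ for $(Y;\kappa_s,\kappa_p)$ if the following hold.

**I. Idle phase:** $\phi$ is nondecreasing. Equivalently,

$$
h(y)\le(y-\gamma)w+\frac{w^2}{2}+h(y+w),\qquad y,w\ge0.\tag{3}
$$

**II. Busy phase:** For all $y\ge0$ and finite $\theta\ge0$,

$$
G(y,\theta)\triangleq(y-\gamma)A+\tfrac12\mathbb E[X^2]+\kappa(\theta)+\mathbb E[h(Y);Y\le\theta]+q\,h(y+\theta)-h(y)\ge0.\tag{4}
$$

In terms of $\phi$, inequality (4) reads

$$
\mathbb E[h(y+Y)-h(Y)-\kappa_s;\,Y\le\theta]\le\mathbb E\phi(y+X)-\phi(y)+q\kappa_p .\tag{5}
$$

In particular, (4) follows from (3) whenever $p=0$.

**Lemma 1** (Duality).

(i) If a certificate at level $\gamma$ exists, then $\rho(Y)\ge\gamma$.

(ii) If $0<\gamma<\rho(Y)$, then a bounded, concave, nondecreasing certificate at level $\gamma$ exists.

*Proof.* See Appendix A.

**Lemma 2** (Explicit Bounds). Consider finite timeouts with $p>0$.

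(i) Let $m=\mathbb E[Y\mid Y\le\theta]$ and $\sigma^2=q\theta^2/p^2+\operatorname{Var}(Y\mid Y\le\theta)$. For every $\tau\ge A/p$,

$$
\rho(Y)\le m+\frac\tau2+\frac{\sigma^2+2\kappa(\theta)/p}{2\tau}.\tag{6}
$$

In particular,

$$
\rho(Y)\le\frac{A+\sqrt{\mathbb E[X^2]+2\kappa(\theta)}}{p}.\tag{7}
$$

(ii) The following lower bounds hold:

$$
\rho(Y)\ge\inf_\theta\frac Ap,\qquad
\rho(Y)\ge\inf_\theta\left\{A+\sqrt{2\kappa(\theta)}\right\},\qquad
\rho(Y)^2\ge\inf_\theta\left\{\operatorname{Var}X+2\kappa(\theta)\right\}.\tag{8}
$$

*Proof.* See Appendix B.

Thus $0<\rho(Y)<\infty$. The ratio $A/p$ is the mean completion time under fixed restarts [9].

### B. Comparing Two Channels

**Theorem 1** (Variability versus a Twofold Slowdown). Let $\kappa_s,\kappa_p>0$, and let $Y,Y'$ be any service times satisfying (2). Then

$$
\boxed{\ \rho(Y';\kappa_s,\kappa_p)\le\rho(2Y;\ \kappa_s+2\kappa_p,\ 2\kappa_p)\ }\tag{9}
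$$

and consequently

$$
\rho(Y')\le\max\left\{2,\sqrt{1+2r}\right\}\rho(Y),\qquad
\rho(Y')\le2\rho(Y)+4\sqrt{\kappa_p}.\tag{10}
$$

Moreover, $\Gamma(r)\ge2$ for every $r>0$. Hence

$$
\Gamma(r)=2\qquad\text{for }0<r\le\tfrac32 .
$$

*Proof.* See Appendix C.

Convex order cannot be applied directly, because the cost of an attempt is not concave in its service time. Instead, we split the time occupied by one attempt on the channel $2Y$ at a uniform point. In each part we place up to two attempts on the channel $Y'$. An inequality for three independent samples shows that the Bellman inequalities of these four attempts imply the one for $2Y$.

**Remark 1.** The log-normal comparison in [1] has $r=1$. Increasing the log-variance at a fixed mean multiplies the delay by an independent factor of mean one, so it is a spread. With these penalties, no spread of either channel, log-normal or otherwise, can more than double its optimal cost.

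**Remark 2.** There is no reverse bound. By (7), a delay equal to $1$ or $2\mu-1$ with equal probabilities has bounded cost as $\mu\to\infty$. By (8), the constant delay $\mu$ costs at least $\mu$.

## IV. Case Study

### A. Expensive Preemption: A Fourth-Root Law

**Theorem 2** (Sharp Asymptotics).

(i) For fixed $\mu,\kappa_s>0$, as $\kappa_p\to\infty$,

$$
\sup_{\mathbb E[Y]=\mu}\rho(Y)\sim\left(\frac{8\kappa_p\mu^2}{\pi}\right)^{1/4}.
$$

The supremum is asymptotically attained by the distributions on $[\eta,\infty)$ with

$$
\Pr\{Y>\eta+t\}=\frac{\mu-\eta}{\sqrt{\pi\kappa_p/2}}\;e^{-t^2/(2\kappa_p)},\qquad t\ge0,\tag{11}
$$

where $\eta\downarrow0$ as $\kappa_p\to\infty$.

(ii) As $r\to\infty$,

$$
\Gamma(r)\sim\left(\frac{r}{4\pi}\right)^{1/4}.
$$

*Proof.* See Appendix D.

An asymptotically hardest channel is therefore light-tailed. It is usually almost instantaneous, and occasionally stalls for a Rayleigh-distributed time of order $\sqrt{\kappa_p}$.

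### B. Constant Service Times: An Exact Boundary

**Theorem 3** (When Randomness Never Hurts). Fix $\mu,\kappa_s,\kappa_p>0$, and let $\rho(\mu)$ be the optimal cost for the constant delay $\mu$. Then $\rho(Y)\le\rho(\mu)$ for every service time $Y$ of mean $\mu$ if and only if

$$
\kappa_s-\kappa_p\ge\mu\sqrt{2\kappa_s}.\tag{12}
$$

If (12) fails, there are bounded service times of mean $\mu$ and arbitrarily small variance with $\rho(Y)>\rho(\mu)$.

*Proof.* See Appendix E.

**Remark 3.** Condition (12) fails whenever $\kappa_p\ge\kappa_s$, which includes all penalty settings simulated in [1]. In those settings, some random delay is strictly worse than the constant delay of the same mean.

**Remark 4.** We do not determine $\Gamma(r)$ exactly for finite $r>3/2$, and we do not claim that $3/2$ is the largest ratio with $\Gamma(r)=2$.

## Appendix A: Proof of Lemma 1

### A. Part (i)

Fix a policy of finite average cost and a horizon $T$. Cut off the wait or attempt in progress at $T$. For an attempt started at time $t$, this replaces $\theta$ by $\min\{\theta,T-t\}$, which is still chosen before the service time is drawn.

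Charge $\kappa_s$ at each delivery and $\kappa_p$ at each failure, including a failure caused by the cutoff. These charges exceed the true penalties by at most $\kappa_p$.

Every attempt begins with a positive penalty, so the number of steps before $T$ has finite mean. All ages are at most $T$. We may therefore sum (3) and (4) over these steps and take expectations:

$$
\mathbb E[\text{cost in }[0,T]]+\kappa_p\ge\gamma T+h(0)-\mathbb E\,h(\Delta(T)).
$$

Since the average cost is finite, $\mathbb E\Delta(T)$ is bounded along some sequence $T\to\infty$. Divide by $T$ along this sequence and use the linear growth of $h$.

### B. Part (ii)

*Step 1: an auxiliary stopping problem.* A *plan* is a measurable deterministic rule that performs a bounded number of waits and attempts, of bounded lengths, and then stops. Its choices may depend on earlier outcomes, but not on the initial age. It pays $\kappa_s$ per delivery and $\kappa_p$ per failure. Unlike a policy, it may wait after a failure.

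Let $J_P(y)$ be the expectation of $\int(\Delta-\gamma)\,dt$ plus the penalties, when plan $P$ starts at age $y$. Let $T_1$ be the time of its first delivery, or its stopping time if it delivers nothing. Then

$$
J_P(y)=J_P(0)+y\,\mathbb E[T_1].
$$

Hence $h=\inf_PJ_P$ is concave, nondecreasing, and upper semicontinuous. The empty plan gives $h\le0$.

Suppose that $h(0)>-\infty$. Then $h$ is bounded and continuous on $[0,\infty)$. Prefixing a wait to a near-optimal plan proves (3). To prove (4), prefix an attempt and continue with a near-optimal plan for the resulting age. To do this measurably, round the delivered age up to a finite grid and let the mesh tend to zero.

It remains to exclude $h(0)=-\infty$.

*Step 2: repeating a plan.* Fix $\theta_0$ with $\Pr\{Y\le\theta_0\}>0$. A *round* starts at age $\theta_0$ and runs $P$. It then makes attempts with timeout $\theta_0$ until one succeeds, and waits until the age is again $\theta_0$. Successive rounds are i.i.d.

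Let $T_P$ be the duration of $P$. Let $\Delta^0$ be its age process when started at age zero, and put

$$
C=\int_0^{T_P}\Delta^0(t)\,dt+\text{penalties of }P .
$$

The age grows at unit rate and jumps only downward, so $T_1^2\le2C$ and $\Delta^0(T_P)^2\le2C$. For every $\varepsilon>0$, the expected cost of a round is therefore at most

$$
\mathbb E\left[C+\theta_0T_1+c_1\Delta^0(T_P)\right]+c_2\le(1+\varepsilon)\mathbb E[C]+c_\varepsilon ,
$$

where the positive constants do not depend on $P$.

If $h(0)=-\infty$, choose $P$ with $\mathbb E[C]\le\gamma\mathbb E[T_P]-c_\varepsilon$. By the renewal-reward theorem, repeating the round has average cost at most $(1+\varepsilon)\gamma$.

*Step 3: removing waits after failures.* Consider the period from the start of a round, or from a delivery, to the next delivery in that round. Given the earlier outcomes, its successive waits $w_j$ and timeouts $\theta_j$ are fixed. If attempt $N$ is the first success, the period has length $B+I$, where

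$$
B=\theta_1+\dots+\theta_{N-1}+Y_N,\qquad I=w_1+\dots+w_N .
$$

Both $N$ and $I$ are nondecreasing functions of $B$, so $\operatorname{Cov}(B,I)\ge0$.

Replace these waits by a single initial wait of length $\mathbb E[I]$. The attempt outcomes, the penalties, and the mean length of the period are unchanged. The second moment of its length does not increase. A period of length $t$ that starts at age $y$ has age area $yt+t^2/2$, so the expected cost does not increase.

We obtain an admissible policy of cost at most $(1+\varepsilon)\gamma$. For small $\varepsilon$, this contradicts $\gamma<\rho(Y)$. ∎

## Appendix B: Proof of Lemma 2

(i) Use the timeout $\theta$ in every attempt. The busy time between deliveries has mean $A/p$ and variance $\sigma^2$, as in [6, Sec. IV]. Wait $\tau-A/p$ after each delivery. A cycle then has mean length $\tau$, variance $\sigma^2$, and expected penalty $\kappa(\theta)/p$. Its initial age has mean $m$ and is independent of its length. The renewal-reward formula gives (6).

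For (7), take $\tau=\sqrt{\mathbb E[X^2]+2\kappa(\theta)}/p$. Then $m\le A/p\le\tau$ and $\sigma^2+2\kappa(\theta)/p\le\tau^2$.

(ii) We apply Lemma 1(i). For $h(y)=\gamma y$, we have $\phi(y)=y^2/2$ and

$$
G(y,\theta)=y(A-\gamma p)+\tfrac12\mathbb E[X^2]+\kappa(\theta).
$$

This proves the first bound.

Next take $h(y)=-\frac12(\gamma-y)_+^2$. Then $\phi(y)=\frac12(y-\gamma)_+^2-\frac12\gamma^2$ is nondecreasing. Using $h(y+\theta)\ge h(\theta)$ and $(y-\gamma)A+\frac12(\gamma-y)_+^2\ge-\frac12A^2$, we obtain

$$
2G(y,\theta)\ge\operatorname{Var}X+2\kappa(\theta)-\mathbb E(\gamma-X)_+^2 .
$$

If $\gamma\le A+\sqrt{2\kappa(\theta)}$, the last expectation is at most

$$
\mathbb E\left(A+\sqrt{2\kappa(\theta)}-X\right)^2=\operatorname{Var}X+2\kappa(\theta).
$$

It is also at most $\gamma^2$. These two estimates prove the remaining bounds. ∎

## Appendix C: Proof of Theorem 1

### A. Useful Lemmas

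**Lemma 3** (Three-Sample Inequality). Let $W_0,W_1,W_2$ be i.i.d. and positive. For $s>0$ and $Z=\min\{W_0,s\}$,

$$
\mathbb E\left(2-\frac{W_1}{Z}\right)_++\mathbb E\left(2-\frac{W_1+W_2}{Z}\right)_+\ge\Pr\{W_0\le s\}.\tag{13}
$$

*Proof.* Let $\alpha=\Pr\{W_0\le s\}$, and assume $\alpha>0$. Write $\mathbb E_s$ for expectation when all three variables are conditioned to be at most $s$. Define

$$
d=\frac12\,\mathbb E_s\left[1-\frac{\min\{W_0,W_1\}}{\max\{W_0,W_1\}}\right]\ge0 .
$$

The bracket is at most $(1-W_0/s)+(1-W_1/s)$. Hence

$$
\mathbb E_s(2-W_1/s)\ge1+d.\tag{14}
$$

For $0<u\le1$, we have $(2-u)+(2-1/u)_+\ge1+u$. This is immediate for $u\le\frac12$. For $u\ge\frac12$, the difference between the two sides is $(2u-1)(1-u)/u$. Symmetrizing in $W_0,W_1$ therefore gives

$$
\mathbb E_s(2-W_1/W_0)_+\ge1-d.\tag{15}
$$

Let $w_1\le w_2\le w_3$ be the ordered values of the three variables. Symmetrize over the choice of denominator and keep only the term with denominator $w_3$. Since $w_1/w_3\le w_1/w_2$,

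$$
\begin{aligned}
\mathbb E_s\left(2-\frac{W_1+W_2}{W_0}\right)_+
&\ge\frac13\,\mathbb E_s\left[\Big(1-\frac{w_1}{w_3}\Big)+\Big(1-\frac{w_2}{w_3}\Big)\right]\\
&\ge\frac16\,\mathbb E_s\sum_{i<j}\Big(1-\frac{w_i}{w_j}\Big)=d .
\end{aligned}\tag{16}
$$

For the first expectation in (13), use (14) on $\{W_1\le s<W_0\}$ and (15) on $\{W_0,W_1\le s\}$. For the second, use (16) on $\{W_0,W_1,W_2\le s\}$. The left side of (13) is at least

$$
\alpha(1-\alpha)(1+d)+\alpha^2(1-d)+\alpha^3d=\alpha+\alpha(1-\alpha)^2d\ge\alpha .\qquad∎
$$

**Lemma 4** (Changing the Sampling Penalty). For $c>0$,

$$
\rho(Y;\kappa_s+c,\kappa_p)\le\rho(Y;\kappa_s,\kappa_p)+2\sqrt{2c}.
$$

*Proof.* Put $w=\sqrt{2c}$. We may assume that the left side exceeds $w$. Choose $w\le\gamma<\rho(Y;\kappa_s+c,\kappa_p)$, and let $h$ be a certificate at level $\gamma$ for these penalties. We show that $\tilde h(y)=h(y+w)$ is a certificate at level $\gamma-2w$ for $(Y;\kappa_s,\kappa_p)$.

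Up to a constant, its associated function is $\phi(y+w)+wy$, which is nondecreasing. By (3) and $\gamma\ge w$,

$$
h(t)+c\le\tilde h(t)+wt .
$$

Insert this in the inequality (4) for $h$ at $(y+w,\theta)$, and use $\mathbb E[Y;Y\le\theta]\le A$. The result is (4) for $\tilde h$ at level $\gamma-2w$. Apply Lemma 1(i) and let $\gamma\uparrow\rho(Y;\kappa_s+c,\kappa_p)$. ∎

### B. Formal Proof

Let $0<\gamma<\rho(Y')$. By Lemma 1(ii), there is a bounded, concave, nondecreasing certificate $h$ at level $\gamma$ for $(Y';\kappa_s,\kappa_p)$. Put $W=2Y$. We show that $h$ is also a certificate at level $\gamma$ for $(W;\kappa_s+2\kappa_p,2\kappa_p)$.

The idle condition is unchanged. Fix $y\ge0$ and a finite $\theta>0$, and define

$$
k(t)=h(y+t)-h(t)-\kappa_s .
$$

This function is continuous, and it is nonincreasing because $h$ is concave. By (5), we must prove

$$
\mathbb E[k(W);W\le\theta]\le\mathbb E\,\phi(y+\min\{W,\theta\})-\phi(y)+2\kappa_p .\tag{17}
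$$

*Step 1: two attempts in one window.* Let $Y_1',Y_2'$ be independent copies of $Y'$. For $L\ge0$, set

$$
\Psi(L)=\mathbb E[k(Y_1');Y_1'\le L]+\mathbb E[k(Y_2');Y_1'+Y_2'\le L].
$$

Since $h$ is nondecreasing, $h(y'+t)-h(t)-\kappa_s\ge k(t)$ for every $y'\ge y$.

Fix $u\ge0$. Apply (5) for $Y'$ at age $y+u$ with timeout $L$. On $\{Y_1'\le L\}$, apply it again at age $y+u+Y_1'$ with timeout $L-Y_1'$. Add the two inequalities and take expectations. The intermediate $\phi$ terms cancel, and at most one attempt fails. Thus

$$
\begin{aligned}
\Psi(L)&\le\mathbb E\,\phi\big(y+u+\min\{Y_1'+Y_2',L\}\big)-\phi(y+u)+\kappa_p\\
&\le\phi(y+u+L)-\phi(y+u)+\kappa_p .
\end{aligned}\tag{18}
$$

*Step 2: splitting at a uniform point.* Let $U$ be uniform on $[0,1]$, independent of all other variables. For $x>0$, add (18) for $(u,L)=(0,Ux)$ and for $(u,L)=(Ux,(1-U)x)$. Since $1-U$ is also uniform,

$$
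2\,\mathbb E\Psi(Ux)\le\phi(y+x)-\phi(y)+2\kappa_p .\tag{19}
$$

*Step 3: decomposing $k$.* If $k(0)\le0$, then (17) is immediate. Otherwise let

$$
\theta_1=\max\{t\in[0,\theta]:k(t)\ge0\}>0 .
$$

On $(0,\theta_1]$, we can write

$$
k(t)=\int\mathbf 1\{t\le s\}\,\omega(ds).
$$

Here $\omega$ is the nonnegative measure $-dk$ on $(0,\theta_1)$, together with an atom of mass $k(\theta_1)$ at $\theta_1$. For $L\le\theta_1$, it follows that

$$
\Psi(L)\ge\int\Big[\Pr\{Y_1'\le\min\{L,s\}\}+\Pr\{Y_1'+Y_2'\le\min\{L,s\}\}\Big]\,\omega(ds).\tag{20}
$$

*Step 4: applying the order.* Let $W_0,W_1,W_2$ be independent copies of $W$, independent of $U,Y_1',Y_2'$. Take $L=U\min\{W_0,\theta_1\}$, and put $Z_s=\min\{W_0,s\}$. For $s\le\theta_1$, we have $\min\{L,s\}\ge UZ_s$. Averaging (20) gives

$$
2\,\mathbb E\Psi(L)\ge\int\left[2\,\mathbb E\Big(1-\frac{Y_1'}{Z_s}\Big)_++2\,\mathbb E\Big(1-\frac{Y_1'+Y_2'}{Z_s}\Big)_+\right]\omega(ds).
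$$

By (2), replacing each $Y_i'$ by $W_i/2$, one at a time, cannot increase these expectations. After this replacement, the bracket is the left side of (13). Therefore

$$
2\,\mathbb E\Psi(L)\ge\int\Pr\{W\le s\}\,\omega(ds)=\mathbb E[k(W);W\le\theta_1]\ge\mathbb E[k(W);W\le\theta].
$$

On the other hand, average (19) over $x=\min\{W_0,\theta_1\}$. Since $\phi$ is nondecreasing, $2\mathbb E\Psi(L)$ is at most the right side of (17). This proves (17).

Lemma 1(i) now gives $\rho(2Y;\kappa_s+2\kappa_p,2\kappa_p)\ge\gamma$. Letting $\gamma\uparrow\rho(Y')$ proves (9).

*Step 5: the bounds in (10).* Put $c=\max\{2,\sqrt{1+2r}\}$. The pair $(cY/2,Y')$ also satisfies (2). By (9), monotonicity in the penalties, and (1),

$$
\rho(Y')\le\rho(cY;\kappa_s+2\kappa_p,2\kappa_p)\le\rho(cY;c^2\kappa_s,c^2\kappa_p)=c\,\rho(Y).
$$

Similarly, (9) and Lemma 4 give

$$
\rho(Y')\le\rho(2Y;\kappa_s,2\kappa_p)+4\sqrt{\kappa_p}\le2\rho(Y)+4\sqrt{\kappa_p}.
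$$

*Step 6: sharpness.* For $0<\varepsilon<1$, let $Y=1$ with probability $\varepsilon$ and $Y=2/\varepsilon$ otherwise. Obtain $Y'$ by spreading the atom at $1$ uniformly over $(0,2)$.

Using (6) with $\theta=1$ and $\tau=1/\varepsilon$ gives

$$
\rho(Y)\le\frac1\varepsilon+1+\max\{\kappa_s,\kappa_p\}.
$$

For $Y'$ and $\theta<2/\varepsilon$, we have $A\ge(1-\varepsilon)\theta$ and $p\le\varepsilon\theta/2$. For $\theta\ge2/\varepsilon$, we have $A\ge2(1-\varepsilon)/\varepsilon$. Hence (8) gives

$$
\rho(Y')\ge\frac{2(1-\varepsilon)}{\varepsilon}.
$$

Letting $\varepsilon\downarrow0$ proves $\Gamma(r)\ge2$. ∎

## Appendix D: Proof of Theorem 2

Throughout this appendix, $\nu=\sqrt{8\kappa_p/\pi}$ and $\nu_M=\nu(1+\kappa_p/M^2)$.

### A. Useful Lemma

**Lemma 5** (An Equalizing Timeout). Let $M>0$ and $a\ge\mathbb E\min\{Y,M\}$. If $\nu_Ma<2\kappa_p$, then

$$
\rho(Y)\le\frac{a+\sqrt{2\kappa_s+\nu_Ma}}{1-\nu_Ma/(2\kappa_p)}.\tag{21}
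$$

*Proof.* Define

$$
S(t)=\frac{\nu}{2\kappa_p}\,e^{t^2/(2\kappa_p)}\int_t^\infty e^{-u^2/(2\kappa_p)}\,du .
$$

Then $S(0)=1$ and $2tS(t)-2\kappa_pS'(t)=\nu$. Inserting the factor $u/t\ge1$ in the integral gives $S(t)\le\nu/(2t)$. Thus $S$ decreases to zero and is a survival function.

Draw a time with survival function $S$, and let $\Theta$ be its minimum with $M$. For $0<t\le M$,

$$
\mathbb E\left[\min\{t,\Theta\}^2+2\kappa_p\mathbf 1\{t>\Theta\}\right]=\int_0^t2uS(u)\,du+2\kappa_p(1-S(t))=\nu t .
$$

For $t>M$, the same expectation equals $\nu M+2\kappa_pS(M)\le\nu_MM$. In both cases, it is at most $\nu_M\min\{t,M\}$.

Averaging over $t=Y$ shows that some $\theta\in(0,M]$ satisfies

$$
\mathbb E[X^2]+2\kappa_pq\le\nu_Ma .
$$

For this timeout, $A\le a$ and $q\le\nu_Ma/(2\kappa_p)$. Substitution in (7) proves (21). ∎

### B. Formal Proof

*Step 1: part (i).* Apply (21) with $a=\mu$ and $M=\kappa_p$. This gives $\rho(Y)\le(1+o(1))\sqrt{\nu\mu}$, uniformly over service times of mean $\mu$.

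For large $\kappa_p$, (11) defines a distribution of mean $\mu$. For every $\theta\ge\eta$, direct integration gives

$$
\mathbb E(X-\eta)^2+2\kappa_pq=\nu(\mu-\eta).
$$

Timeouts below $\eta$ have $p=0$. The third bound in (8) therefore yields

$$
\rho(Y)^2\ge\nu(\mu-\eta)-\mu^2 .
$$

This proves (i).

*Step 2: the lower bound in part (ii).* By (1), we may take $\kappa_s=\frac12$ and $\kappa_p=\frac r2$. Then

$$
\frac{\sqrt\nu}{2}=\left(\frac{r}{4\pi}\right)^{1/4}.
$$

By (6) with $\theta=\tau=1$, the constant delay $1$ costs at most $2$. Every service time of mean $1$ is a spread of this constant. Part (i) gives $\Gamma(r)\ge(1-o(1))\sqrt\nu/2$.

*Step 3: the upper bound in part (ii).* Keep this normalization, let $r\ge1$, and fix $K\ge1$. Let $Y'$ be a spread of $Y$, and put $R=(1+1/r)\rho(Y)$. All error terms below are uniform in the pair $(Y,Y')$.

If $R>Kr^{1/4}$, the second bound in (10) gives, for large $r$,

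$$
\frac{\rho(Y')}{\rho(Y)}\le2+\frac{3r^{1/4}}{K}.
$$

Suppose instead that $R\le Kr^{1/4}$. By (8), some timeout for $Y$ satisfies $A+\sqrt{p+rq}\le R$. Consequently,

$$
R\ge1,\qquad A\le R-1\le R^2/4,\qquad q\le R^2/r .
$$

Take $M=K\sqrt r$ and $a=A+Mq$. By (2),

$$
\mathbb E\min\{Y',M\}\le\mathbb E\min\{Y,M\}\le a .
$$

Furthermore,

$$
a\le R+K^3,\qquad a\le R^2\left(\frac14+\frac K{\sqrt r}\right).
$$

The first estimate gives $\nu_Ma/(2\kappa_p)=O(r^{-1/4})$. Applying (21) to $Y'$ yields

$$
\frac{\rho(Y')}{\rho(Y)}\le(1+o(1))\left[2+K^3+\sqrt{\nu_M\left(\frac14+\frac K{\sqrt r}\right)}\right].
$$

Since $\nu_M=\nu(1+1/(2K^2))$, the two cases together give

$$
\limsup_{r\to\infty}\frac{\Gamma(r)}{r^{1/4}}\le\max\left\{\frac3K,\ \frac{\sqrt{1+1/(2K^2)}}{(4\pi)^{1/4}}\right\}.
$$

Let $K\to\infty$. ∎

## Appendix E: Proof of Theorem 3

Put $\beta=\sqrt{2\kappa_s}$ and $\delta=\kappa_p-\kappa_s$. Condition (12) is then $\delta+\mu\beta\le0$. For a service time of mean $\mu$, define

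$$
D(\theta)=A-\mu p=\mu q-\mathbb E(Y-\theta)_+ .
$$

For $b>0$, consider $h(y)=\mu y-\frac12(b-y)_+^2$ at level $\gamma=\mu+b$. Its function $\phi(y)=\frac12(y-b)_+^2-\frac12b^2$ is nondecreasing, and is constant on $[0,b]$. Substitution in (4) gives

$$
\begin{aligned}
G(y,\theta)={}&yD(\theta)+\kappa(\theta)-\tfrac12b^2+\tfrac12q(\theta-b)^2+\tfrac12\mathbb E[(Y-b)_+^2;Y\le\theta]\\
&+\tfrac12(b-y)_+^2-\tfrac12q(b-y-\theta)_+^2 .
\end{aligned}\tag{22}
$$

### A. Sufficiency

Assume (12). Then $\delta<0$ and $\beta>2\mu$, so Markov's inequality gives $\Pr\{Y\le\beta\}\ge\frac12$. By (8), $\rho(\mu)\ge\mu+\beta$. It suffices to construct a policy for $Y$ of cost at most $\mu+\beta$.

*Step 1: two timeouts.* Take $b=\beta$ and put $\zeta=\mathbb E(Y-\beta)_+$. For $y,\theta\ge\beta$, equation (22) becomes

$$
G(y,\theta)=yD(\theta)+\delta q+\tfrac12\mathbb E(X-\beta)_+^2 .
$$

In particular,

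$$
G(\beta,\beta)=(\delta+\mu\beta)\Pr\{Y>\beta\}-\beta\zeta\le-\beta\zeta .\tag{23}
$$

Let $\theta^\star=\inf\{\theta\ge\beta:D(\theta)\le0\}$. If $\theta^\star$ is finite, right-continuity gives $D(\theta^\star)\le0$. If it is infinite, we have $X=Y$ and $D=q=0$. In either case, for this timeout,

$$
\tfrac12\mathbb E(X-\beta)_+^2\le\int_\beta^{\theta^\star}\mathbb E(Y-t)_+\,dt\le\mu\int_\beta^{\theta^\star}\Pr\{Y>t\}\,dt\le\mu\zeta .
$$

Thus $\mathbb E[X^2]<\infty$, and

$$
G(y,\theta^\star)\le\mu\zeta\qquad\text{for all }y\ge\beta .\tag{24}
$$

*Step 2: the policy.* Initially, and after any delivery of age at most $\beta$, wait until the age is $\beta$ and use timeout $\beta$. In every other case, start immediately with timeout $\theta^\star$.

The starts of attempts of the first kind are regeneration times. Every attempt ends the current regeneration period with probability $\Pr\{Y\le\beta\}\ge\frac12$. A period therefore contains one attempt of the first kind and, in expectation, at most one of the second kind. Its length has a finite second moment.

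Over a period, the $h$ terms in (4) telescope, and (3) holds with equality for the wait. By (23) and (24),

$$
\mathbb E\left[\text{cost}-(\mu+\beta)\cdot\text{length}\right]\le(\mu-\beta)\zeta\le0 .
$$

The renewal-reward theorem gives $\rho(Y)\le\mu+\beta$.

### B. Necessity

Assume $\delta+\mu\beta>0$. Let $b_0\ge\beta$ be the positive solution of $b_0^2=2\kappa_s+(\mu-b_0)_+^2$. Inequality (6), with $\theta=\mu$ and $\tau=\max\{\mu,\beta\}$, gives $\rho(\mu)\le\mu+b_0$.

*Step 1: a small perturbation.* Let $\xi$ be exponential of mean one, and put $L=b_0+1$. For $0<\varepsilon<\mu$, define

$$
Y=a+\min\{\varepsilon\xi,L\},\qquad a=\mu-\mathbb E\min\{\varepsilon\xi,L\}\in(\mu-\varepsilon,\mu).
$$

This service time is bounded, has mean $\mu$, and has variance tending to zero with $\varepsilon$.

Let $b>0$ solve $b^2=2\kappa_s+\mathbb E(Y-b)_+^2$. Since $Y$ is nonconstant and exceeds $b_0$ with positive probability,

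$$
\mathbb E(Y-b_0)_+^2>(\mu-b_0)_+^2 .
$$

Hence $b>b_0$, and $b\to b_0$ as $\varepsilon\downarrow0$. By Lemma 1(i), it suffices to prove $G\ge0$ for small $\varepsilon$.

*Step 2: reducing the inequality.* If $\theta\le a$, then $p=0$ and $G\ge0$. If $\theta\ge a+L$, then $G=\frac12(b-y)_+^2\ge0$.

Let $a<\theta<a+L$. Then $\mathbb E[Y-\theta\mid Y>\theta]\le\mu-a<\varepsilon$. Therefore $D(\theta)\ge qa$, and

$$
\mathbb E[(Y-b)_+^2\mid Y>\theta]\le(\theta-b)_+^2+2(\mu+L)\varepsilon .
$$

Using these bounds and the equation for $b$ in (22), we obtain

$$
\frac{G(y,\theta)}q\ge\delta+\tfrac12(b-\theta)_+^2-(\mu+L)\varepsilon+H,\tag{25}
$$

where

$$
H=ay+\frac{(b-y)_+^2}{2q}-\frac{(b-y-\theta)_+^2}{2}.
$$

All error terms below are uniform in $y$ and $\theta$.

*Step 3: timeouts $\theta\le\mu+\sqrt\varepsilon$.* We have

$$
H\ge ay+\tfrac12(b-y)_+^2-\tfrac12(b-y-a)_+^2\ge\tfrac12b^2-\tfrac12(b-a)_+^2 ,
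$$

because the middle expression is nondecreasing in $y$. Since $\theta-a=o(1)$ and $b^2\ge2\kappa_s$, inequality (25) gives

$$
G/q\ge\delta+\tfrac12b^2-o(1)\ge\kappa_p-o(1)>0 .
$$

*Step 4: timeouts $\theta>\mu+\sqrt\varepsilon$.* Here $q\le e^{-1/\sqrt\varepsilon}$. Minimizing over $y$ gives

$$
H\ge ay+\frac{p}{2q}(b-y)_+^2\ge ab-\frac{qa^2}{2p}.
$$

Thus (25) gives $G/q\ge\delta+\mu\beta-o(1)>0$.

For all sufficiently small $\varepsilon$, the function $h$ is therefore a certificate, and

$$
\rho(Y)\ge\mu+b>\mu+b_0\ge\rho(\mu).\qquad∎
$$
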